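# The Forest for the Trees: The Computational Price of Robust Chow–Liu Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chow–Liu algorithm efficiently finds the tree-structured model closest to a distribution in KL divergence. We ask whether a good tree can also be found efficiently when an $\epsilon$ fraction of the samples are outliers. With unlimited computation, total variation error $O(\epsilon)$ is attainable for any number of variables $n$ and any alphabet size $q$. We prove that, under the randomized Exponential Time Hypothesis, polynomial-time learners incur error $\Omega(\min\{1,q\epsilon/\log^2 n\})$ whenever $\log^2 n\le q\le 2^{(\log n)^{1/5}}$. This holds even if the learner may return any graph of treewidth $n^{0.99}$. In particular, a vanishing fraction of outliers forces error $0.99$ over a polylogarithmic alphabet. We also prove an NP-hardness version and a version for balanced binary Bayesian networks. Finally, we give an algorithm with error $O(q\epsilon\log(1/\epsilon))$ on a family of trees containing the hard instances, so the lower bound is tight on that family up to logarithmic factors.

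## 1 Introduction

Learning a graphical model means choosing a graph that explains the data and is simple enough to compute with. For trees, Chow and Liu (1968) showed that the maximum likelihood graph is a maximum-weight spanning tree of the pairwise mutual informations. Their algorithm works over any alphabet and needs no assumption on the parameters.

Likelihood is sensitive to outliers, however. Cheng et al. (2018) asked whether graphical models can be learned efficiently from corrupted samples, with error that does not grow with the size of the model. They gave an algorithm for a class of Bayesian networks with a known graph, leaving unknown graphs open. Trees are the first case to consider, since efficiency and robustness are each attainable separately. Chow–Liu is efficient, and an exponential-time minimum-distance estimator has error $O(\epsilon)$ from polynomially many samples (Yatracos, 1985).

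We show that, over general alphabets, no algorithm that returns a tree has both properties. The reason is that *outliers that take over a few symbols of the alphabet can make every edge choice depend on the same hidden set of symbols*. KL divergence charges a sample separately for each edge that misrepresents it, which is why a spanning tree computation minimizes it. Total variation charges the sample only once. The learner must therefore concentrate its mistakes on the same few samples, and this is a hard covering problem.

We prove three groups of results.

**1. We rule out an efficient robust version of Chow–Liu over general alphabets.** Polynomial-time learners lose a factor $\Omega(q/\log^2n)$, even when they only have to output a graph and the graph may have nearly linear treewidth (Theorem 1). A factor $2^{(\log n)^{0.99}}$ is NP-hard to avoid (Theorem 2).

**2. We extend the obstruction to binary variables.** It applies to balanced binary networks formed by a tree and $O(\log\log n)$ common parents, a class in which maximum likelihood is still easy (Corollary 1).

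**3. We give a matching algorithm.** On a family containing the hard instances, the optimal polynomial-time error is $\min\{1,q\epsilon\}$ up to logarithmic factors (Theorem 3).

Our results do not resolve the case of constant alphabets, or of learners that may return arbitrary circuits. Section 7 discusses both.

## 2 Related Work

**Learning Trees.** Bhattacharyya et al. (2021) and Daskalakis and Pan (2021) give near-optimal sample bounds for Chow–Liu. The former also cover misspecification, measured in KL divergence. Boix-Adserà et al. (2021) learn zero-field tree Ising models robustly, with accuracy measured on small sets of variables. We measure it on the joint distribution.

**Robust Learning of Graphical Models.** For a known graph, Cheng et al. (2018) obtain error $O(\epsilon\sqrt{\log(1/\epsilon)}/(\alpha c))$ for binary networks whose conditional probabilities lie in $[c,1-c]$ and whose parental configurations have probability at least $\alpha$. Cheng and Lin (2021) improve the running time. Diakonikolas et al. (2021) learn Ising models under Dobrushin's condition without knowing the graph, and our algorithm calls theirs. The statistical query lower bounds of Diakonikolas et al. (2022) separate efficient from optimal error by factors of at most $\log(1/\epsilon)$. Our separation is nearly $1/\epsilon$, although, unlike theirs, it restricts the form of the output.

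**Hardness of Fitting Models.** Maximum likelihood is NP-hard for polytrees (Dasgupta, 1999), paths (Meek, 2001), and graphs of treewidth two (Srebro, 2003). These results do not apply to trees, where maximum likelihood is easy. Closer in spirit, Rohatgi et al. (2025) and Jiang et al. (2026) prove that misspecification is computationally costly for autoregressive linear models. We know of no earlier result of this kind for tree structure learning.

**Mathematical Tools.** Our covering problem is depth-three minimum monotone satisfying assignment (Alekhnovich et al., 2001; Dinur and Safra, 2004). Labelled paths are used to encode choices in hardness proofs for label cut (Zhang et al., 2011). To obtain a gap nearly linear in the ground set, we combine three known techniques:

- birthday repetition (Aaronson et al., 2014), in the partition form of Babichenko et al. (2016);
- rounding by conditioning (Barak et al., 2011; Raghavendra and Tan, 2012);
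- gap amplification by dispersers (Umans, 1999).

Soundness against lists of labels, as in our Lemma 5, is also studied by Barto and Kozik (2022).

## 3 Robust Structure Learning

### 3.1 Problem Definition

We write $\log$ for the base-two logarithm and $\mathrm{TV}$ for total variation distance. Let $\Sigma$ be an alphabet of size $q$. A distribution on $\Sigma^n$ *factorizes* over a graph $H$ on $[n]$ if it is a product of nonnegative functions, each depending on a clique of $H$. It is *tree-structured* if it factorizes over a tree.

**Definition 1.** The **error** of a graph $H$ for a distribution $P$ is
$$\mathrm{err}(H,P)=\inf\{\mathrm{TV}(P,P'):P'\text{ factorizes over }H\}.$$

A learner that returns a model $\hat P$ on $H$ has $\mathrm{TV}(P,\hat P)\ge\mathrm{err}(H,P)$. Lower bounds on $\mathrm{err}$ therefore hold however the parameters are fitted.

**Definition 2.** A distribution $Q$ is an **$\epsilon$-contamination** of $P$ if $Q=(1-\epsilon)P+\epsilon R$ for some distribution $R$. It is an **$\epsilon$-corruption** of $P$ if $\mathrm{TV}(P,Q)\le\epsilon$.

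Every contamination is a corruption. A *learner* is a randomized algorithm that receives $n,q,\epsilon$ and independent samples from $Q$. It *achieves* a guarantee on a class if, for all large $n$, it meets the guarantee with probability at least $2/3$ for every $P$ in the class and every permitted $Q$.

### 3.2 Tagged Ising Trees

For a symmetric matrix $J$ with zero diagonal, let $\mathrm{Ising}(J)$ be the law on $\{\pm1\}^n$ proportional to $\exp(\sum_{u<v}J_{uv}x_ux_v)$. If $J$ is supported on a forest, this law equals
$$2^{-n}\prod_{u<v}\big(1+\tanh(J_{uv})x_ux_v\big)$$
and is easy to sample. Call $J$ *mild* if $\sum_v|J_{uv}|\le 1/2$ for every $u$.

**Definition 3.** For even $q$, the class $\mathcal T(n,q)$ of **tagged Ising trees** consists of the following distributions. Draw a tag $Y\in\{0,\dots,q/2-1\}$ from an arbitrary law $p$. Then draw $X\sim\mathrm{Ising}(J^Y)$, where the matrices $J^y$ are mild and supported on one common tree $T$. Output the variables $Z_v=(Y,X_v)$ for $v\in[n]$.

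These distributions are tree-structured over an alphabet of size $q$. Give one vertex $v$ the factor $2^{-n}p(y_v)$, and give each edge $uv\in T$ the factor
$$\mathbf 1\{y_u=y_v\}\big(1+\tanh(J^{y_u}_{uv})x_ux_v\big).$$

### 3.3 Covering Problems

**Definition 4.** A **covering instance** has a ground set $U$ and a collection of *requirements*. Each requirement is a nonempty list of subsets of $U$, called its *options*. A set $B\subseteq U$ is a **cover** if every requirement has an option contained in $B$.

Section 4 shows that a robust learner finds small covers. Section 5 shows that finding them is hard.

## 4 From Accurate Graphs to Small Covers

| Computation | Upper bound | Lower bound |
|---|---|---|
| Unlimited | $O(\epsilon)$ | $\Omega(\epsilon)$ |
| Polynomial time | $O(\min\{1,q\epsilon\log(1/\epsilon)\})$ | $\Omega(\min\{1,q\epsilon/\log^2n\})$ |

*Table 1: Error of learners that return a tree model for $\mathcal T(n,q)$. The first row is classical. The second is Theorems 3 and 1, under the hypotheses of Theorem 1.*

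### 4.1 Example Distributions

Consider a cycle whose edges are labelled by the options of one requirement. Under tag $s$, let an edge carry an interaction exactly when its label contains $s$. A tree must omit some edge of the cycle, and it then misrepresents every tag in that edge's label. With one cycle per requirement, the misrepresented tags form a cover.

To handle graphs of large treewidth, we replace cycles by subdivided expanders. We use four standard facts:

- Treewidth does not increase under taking minors.
- Deleting one edge lowers treewidth by at most one.
- A graph of treewidth at most $k$ has at most $k|S|$ edges inside any vertex set $S$.
- There is a constant $\Delta\ge2$ such that, for every $\ell$, one can construct in time $\mathrm{poly}(\ell)$ a graph with $O(\ell)$ vertices, maximum degree at most $\Delta$, and treewidth greater than $\ell$ (Gabber and Galil, 1981; Grohe and Marx, 2009).

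Set $\beta=\operatorname{artanh}(1/(4\Delta))\le1/(2\Delta)$. Write $\mathrm{Aff}(\mu,\nu)=\sum_z\sqrt{\mu(z)\nu(z)}$. Let $\lambda$ be the maximum of $\mathrm{Aff}(\pi,a\otimes a')$ over sub-probability vectors $a,a'$ on $\{\pm1\}$ and laws
$$\pi(x,x')\propto\exp(\beta xx'+fx+f'x'),\qquad |f|,|f'|\le1/2.\tag{1}$$
No law of the form (1) is a product. By compactness, $\lambda<1$, and $\lambda$ is an absolute constant.

**The Construction.** The input is a covering instance with ground set $[M]$ and at most $m$ options in total. The parameters are an integer $k\ge1$ and numbers $\kappa\in(0,1]$ and $\xi\in(0,1/4)$ with $\xi M>1$. Choose an integer $r=O(\log(M/(\xi\kappa)))$ and define $t$ so that
$$\lambda^r\le\xi\kappa/M,\qquad t=4\Delta(4k+5)r.$$
Let $\Gamma$ be a graph as above with treewidth greater than $k+t$.

1. Add to every requirement the $M$ *dummy* options $[M]\setminus\{s\}$, for $s\in[M]$.
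2. For each requirement, take a separate copy of $\Gamma$. Replace each of its edges by a *path* with one edge per option of the requirement, labelled by that option.
3. Add isolated vertices to obtain a graph $G$ on $[n]$. For an absolute constant $C$, this is possible whenever
$$n\ge C\,mMk\log(M/(\xi\kappa)).\tag{2}$$
4. For $s\in[M]$, let $F_s$ consist of the edges whose label contains $s$. Let $F_0=\emptyset$.

Every cycle of $G$ contains a whole path. The dummy options ensure that $F_s$ omits an edge of every path, so $F_s$ is a forest.

Let $P_s$ be the law of $((s,X_v))_{v\in[n]}$, where $X$ is the Ising model with interaction $\beta$ on the edges of $F_s$. This interaction matrix is mild. The learner will see samples from
$$Q=(1-\kappa)P_0+\frac\kappa M\sum_{s=1}^MP_s,$$
over an alphabet of size $q=2M+2$. Sampling from $Q$ takes polynomial time and requires no knowledge of a cover.

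### 4.2 Contamination Bound

**Lemma 1. Contamination Upper Bound:** *Let $B\subsetneq[M]$ be a cover and let $P=Q(\cdot\mid Y\notin B)$. Then $P\in\mathcal T(n,q)$, and $Q$ is an $\epsilon$-contamination of $P$ for every $\epsilon\ge\kappa|B|/M$.*

*Proof.* Every path has an edge whose label is contained in $B$. This edge belongs to no $F_s$ with $s\notin B$. Hence $\bigcup_{s\notin B}F_s$ is a forest, and we extend it to a spanning tree $T$. This shows that $P\in\mathcal T(n,q)$. Finally, $Q\ge(1-\kappa|B|/M)P\ge(1-\epsilon)P$ pointwise. ∎

### 4.3 Error Bounds

We next show that a graph that omits many edges of $F_s$ loses essentially all the mass of tag $s$.

**Lemma 2. Missing Edge Bound:** *Suppose $H$ has treewidth at most $k$ and omits at least $t/2$ edges of $F_s$. Then every $P'$ that factorizes over $H$ satisfies $\mathrm{Aff}(P_s,P')\le\lambda^r$.*

*Proof.* Since $F_s$ has maximum degree at most $\Delta$, the omitted edges contain a matching of size $t'=t/(4\Delta)=(4k+5)r$.

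Say that two matching edges conflict if an edge of $H\cup F_s$ joins them. The graph $H\cup F_s$ has at most $2t'(k+1)$ edges among the $2t'$ endpoints. The conflict graph therefore has average degree at most $4k+4$. By Turán's theorem, there are $r$ matching edges with no conflicts. Let $S$ be their endpoints.

Fix values $z_{-S}$ of the remaining variables that have positive probability under both $P_s$ and $P'$. The set $S$ is independent in $H$, so each factor of $P'$ involves at most one variable of $S$. Under $P'(\cdot\mid z_{-S})$, these $2r$ variables are therefore independent.

Under $P_s(\cdot\mid z_{-S})$, the $r$ pairs are independent and all tags equal $s$. The signs of each pair have a law of the form (1). Affinity is multiplicative over products, so the two conditional laws have affinity at most $\lambda^r$. Thus
$$\mathrm{Aff}(P_s,P')\le\lambda^r\sum_{z_{-S}}\sqrt{P_s(z_{-S})P'(z_{-S})}\le\lambda^r.\qquad∎$$

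**Lemma 3. Decoding:** *Let $B$ be a cover with $|B|\le\xi M$, and let $P=Q(\cdot\mid Y\notin B)$. Given any $H$ of treewidth at most $k$ with $\mathrm{err}(H,P)\le(1-4\xi)\kappa$, one can find a cover of size at most $(1-\xi)M$ in polynomial time, without knowing $B$.*

*Proof.* Fix a requirement $g$. At least $t$ of its paths have an edge missing from $H$. Otherwise $H$ would contain a subdivision of $\Gamma$ with fewer than $t$ edges deleted, and would have treewidth greater than $k$. Choose missing edges $e_{g,1},\dots,e_{g,t}$ on distinct paths, and set
$$B_j=\bigcup_g\mathrm{label}(e_{g,j}),\qquad j\in[t].$$
If $|B_j|\le(1-\xi)M<M-1$, then $B_j$ contains no dummy option, so it covers the original instance. It suffices to show that such a $j$ exists.

Suppose instead that $|B_j|>(1-\xi)M$ for every $j$. Call $s\in[M]$ *broken* if it belongs to at least $t/2$ of the sets $B_j$. There are fewer than $\xi Mt$ pairs $(s,j)$ with $s\notin B_j$, so at most $2\xi M$ tags in $[M]$ are unbroken. At least $(1-3\xi)M$ tags are therefore broken and outside $B$.

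Fix such a tag $s$, and any $P'$ that factorizes over $H$. Different indices $j$ use different edges, so $H$ omits at least $t/2$ edges of $F_s$. Let $E_s$ be the support of $P_s$. We have $P(E_s)\ge\kappa/M$, and $P\le P_s$ on $E_s$. Lemma 2 gives
$$\sum_{z\in E_s}(P(z)-P'(z))_+=P(E_s)-\sum_{z\in E_s}\min\{P(z),P'(z)\}\ge\frac\kappa M-\lambda^r\ge\frac{(1-\xi)\kappa}M.$$
The sets $E_s$ are disjoint. Summing over these tags and taking the infimum over $P'$ yields
$$\mathrm{err}(H,P)\ge(1-3\xi)(1-\xi)\kappa>(1-4\xi)\kappa,$$
a contradiction. ∎

The contamination level is set by the smallest cover, while the learner's error is set by the smallest cover it can find. We now show that these can differ by nearly the size of the ground set.

## 5 Finding Covers: Lower Bounds

### 5.1 Preliminaries

The randomized Exponential Time Hypothesis (ETH) implies that no bounded-error algorithm decides 3SAT with $N$ clauses in time $2^{o(N)}$ (Impagliazzo et al., 2001). In this section, $\tilde O$ hides powers of $\log N$. We use two published results.

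**Fact 1** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). *There are constants $d,\eta_0>0$ and a polynomial-time reduction from 3SAT with $N$ clauses to a system of two-variable constraints on $N'=\tilde O(N)$ variables over a constant alphabet. Each variable is in at most $d$ constraints. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, every assignment violates at least $\eta_0N'$ constraints.*

**Fact 2** (Dinur and Safra, 2004). *For every constant $\gamma\in(0,1)$, given a covering instance of description length $m$ and an integer $K\le m$, it is NP-hard to distinguish whether some cover has size at most $K$ or every cover has size greater than $2^{(\log m)^{1-\gamma}}K$.*

### 5.2 Building the Gap

A *dense system* has $K$ positions, a nonempty set of labels for each position, and a compatibility relation for each pair of distinct positions.

**Lemma 4. Dense Systems:** *Given a formula with $N$ clauses, a randomized algorithm running in time $2^{\tilde O(\sqrt N)}$ does the following with probability $1-o(1)$. It either certifies unsatisfiability, or produces a dense system with $K=\tilde O(\sqrt N)$ positions and $2^{\tilde O(\sqrt N)}$ labels such that:*

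- *if the formula is satisfiable, some labelling makes all pairs compatible;*
- *otherwise, every labelling has at least $\eta K^2$ incompatible ordered pairs, where $\eta=\Omega(1/\log N)$.*

*Proof.* Apply Fact 1. By taking disjoint copies, we may assume $N'\ge N$. Assign each variable independently and uniformly to one of $K=\lceil\sqrt{N'}\rceil$ groups.

The constraints on two distinct variables split into at most $2d$ matchings. For a fixed matching and two fixed groups, the number of constraints joining the groups is a sum of independent indicators with total mean at most one. By Chernoff and union bounds, with probability $1-o(1)$ every group has at most $2\sqrt{N'}$ variables and every two groups are joined by at most $2d\log N'$ constraints. Abort if this fails.

The positions are the groups. A label is an assignment to a group that satisfies its internal constraints. If some group has no label, the formula is unsatisfiable. Two labels are compatible if they satisfy all constraints between their groups.

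A satisfying assignment gives a compatible labelling. For an unsatisfiable formula, every labelling has at least $\eta_0N'/(2d\log N')$ incompatible pairs. ∎

Fix an integer $M\ge2$, and set
$$\tau=\lceil8\eta^{-2}\ln M\rceil,\qquad D=\tau+\tau^2.$$
We turn a dense system into a covering instance. The ground set $U$ consists of all position–label pairs $(i,a)$. There is one requirement for each nonempty $S\subseteq[K]$ with $|S|\le D$. Its options are the pairwise compatible labellings $\{(i,a_i):i\in S\}$. If some requirement has no option, the formula is unsatisfiable and we stop.

This instance has at most $(|U|+1)^D$ options. A fully compatible labelling gives a cover of size $K$.

**Lemma 5. Conditioning:** *If the instance has a cover of size at most $M$, then some labelling has fewer than $\eta K^2$ incompatible ordered pairs.*

*Proof.* Let $B$ be the cover. For each requirement $S$, fix an option $o(S)\subseteq B$. Draw $i_1,\dots,i_D$ independently and uniformly from $[K]$. Let $W_j$ be the element of $o(\{i_1,\dots,i_D\})$ at position $i_j$.

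The sequence $W_1,\dots,W_D$ is exchangeable, and each $W_j$ has entropy at most $\ln M$. Say that two elements of $U$ *clash* if they have distinct positions and incompatible labels. No two of the $W_j$ ever clash.

By the chain rule,
$$\sum_{u=0}^{\tau-1}I(W_D;W_{u+1}\mid W_1,\dots,W_u)\le\ln M.$$
Choose $u<\tau$ whose term is at most $(\ln M)/\tau$, and put $V=(W_1,\dots,W_u)$. Given $V$, the variables $W_{u+1}$ and $W_D$ have the same law, which we call $\mu_V$. Pinsker's and Jensen's inequalities give
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(W_{u+1},W_D\mid V),\ \mu_V\otimes\mu_V\big)\le\sqrt{\frac{\ln M}{2\tau}}\le\frac\eta4.\tag{3}$$

We also need the position $i_D$ to remain nearly uniform given $V$. Since the positions are independent,
$$\sum_{j>u}I(i_j;V)\le I(i_{u+1},\dots,i_D;V)\le\tau\ln M,$$
where the last step bounds the entropy of $V$. The sum has at least $\tau^2$ terms, all equal by exchangeability. Hence $I(i_D;V)\le(\ln M)/\tau$.

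Let $\nu_V$ draw a uniform position $i$ and then a label from $\mu_V(\cdot\mid i)$. Use an arbitrary label if $\mu_V$ gives position $i$ no mass. The laws $\mu_V$ and $\nu_V$ differ only in their position marginals, so
$$\mathbb E\,\mathrm{TV}(\mu_V,\nu_V)\le\sqrt{I(i_D;V)/2}\le\eta/4.\tag{4}$$
By (3) and two uses of (4), two independent draws from $\nu_V$ clash with probability at most $3\eta/4$, averaged over $V$.

Finally, draw $V$ and label each position $i$ independently from $\nu_V(\cdot\mid i)$. The expected number of incompatible ordered pairs is $K^2$ times this clash probability, which is less than $\eta K^2$. ∎

The ground set $U$ is too large to serve as an alphabet. The next lemma shrinks it to size $M$.

**Lemma 6. Hashing:** *Consider any covering instance on $U$, and let $h=\lceil(2+\ln|U|)/\xi\rceil$. For each $u\in U$ independently, let $\phi(u)$ be the set of outcomes of $h$ independent uniform draws from $[M]$. Replace every option $A$ by $\bigcup_{u\in A}\phi(u)$.*

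1. *A cover of size $K$ gives a new cover of size at most $hK$.*
2. *If every old cover has size greater than $M$, then with probability at least $1-e^{-M}$ every new cover has size greater than $(1-\xi)M$.*

*Proof.* For the first claim, take the union of $\phi(u)$ over the cover.

For the second, let $B'$ be a new cover. Then $\{u:\phi(u)\subseteq B'\}$ is an old cover, so it has more than $M$ elements. For a fixed $B'$ of size at most $(1-\xi)M$ and $M$ fixed elements of $U$, the probability that all their images lie in $B'$ is at most $e^{-\xi hM}$. A union bound gives failure probability at most
$$2^M|U|^Me^{-\xi hM}\le(2/e^2)^M\le e^{-M}.\qquad∎$$

### 5.3 Hardness Guarantees

**Theorem 1.** *Assume randomized ETH and fix $\gamma\in(0,1)$. Let the even integer $q=q(n)$ and the rational $\epsilon=\epsilon(n)$ be computable in time $\mathrm{poly}(n)$, and suppose that for large $n$*
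$$\log^2n\le q\le2^{(\log n)^{1/5}},\qquad 1/n\le\epsilon\le1/2.$$
*No polynomial-time learner for $\mathcal T(n,q)$ under $\epsilon$-contamination achieves a graph $H$ of treewidth at most $n^{1-\gamma}$ with*
$$\mathrm{err}(H,P)\le(1-\gamma)\min\Big\{1,\frac{q\epsilon}{\log^2n}\Big\}.$$

*Proof.* Suppose such a learner exists. By decreasing $\gamma$, we may take it to be rational. Given a formula with $N$ clauses, set
$$n=2^{\lceil N^{0.9}\rceil},\quad M=\frac q2-1,\quad\xi=\frac\gamma4,\quad k=\lfloor n^{1-\gamma}\rfloor,\quad\kappa=\min\Big\{1,\frac{q\epsilon}{\log^2n}\Big\}.$$
Apply Lemma 4, build the covering instance of Lemma 5, and hash it into $[M]$ by Lemma 6. Reject if a step aborts or certifies unsatisfiability.

We first check the sizes. Since $\ln M=O(N^{0.18})$, we have $D=\tilde O(N^{0.36})$. Also $\ln|U|=\tilde O(\sqrt N)$. The number of options is therefore
$$m\le2^{\tilde O(N^{0.86})}=n^{o(1)}.$$
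Since $M=n^{o(1)}$ and $\kappa\ge1/n$, condition (2) holds for large $N$. So does $\xi M>1$.

Construct $Q$ and run the learner on samples from it, stopping at its polynomial time bound. Apply the procedure of Lemma 3 to the output. Accept exactly when this produces a cover of size at most $(1-\xi)M$, which we can verify.

If the formula is unsatisfiable, Lemmas 4–6 show that no such cover exists, except with probability $o(1)$.

If it is satisfiable and Lemma 4 does not abort, there is a cover $B$ with
$$|B|\le hK=\tilde O(N)=o(\log^2n).$$
Since $M\ge q/4\ge(\log^2n)/4$, for large $N$ we have $|B|\le\xi M$ and
$$\frac{\kappa|B|}M\le\frac{4\epsilon|B|}{\log^2n}\le\epsilon.$$
By Lemma 1, $Q$ is a valid input for the learner. By Lemma 3, we accept with probability at least $2/3-o(1)$.

The total running time is $\mathrm{poly}(n)=2^{O(N^{0.9})}$, which contradicts ETH. ∎

For example, take $q$ just above $\log^3n$ and $\epsilon$ just above $1/\log n$. Some tree has error zero and the fraction of outliers tends to zero, yet no efficient learner achieves error $0.99$. The proof would also apply if the learner were given an explicit description of $Q$.

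**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, fix $\gamma\in(0,1)$, and let $\epsilon=2^{-(\log n)^{1-\gamma}}$. No polynomial-time learner for $\bigcup_{q\le n}\mathcal T(n,q)$ under $\epsilon$-contamination achieves a graph of treewidth at most $n^{1-\gamma}$ and error at most $1-\gamma$.*

*Proof.* Apply Fact 2 with $\gamma/2$. Set
$$\rho=\big\lfloor2^{(\log m)^{1-\gamma/2}}\big\rfloor,\quad M=\rho K\le m^2,\quad\xi=\gamma/4,\quad\kappa=1,\quad n=m^{\lceil4/\gamma\rceil},\quad k=\lfloor n^{1-\gamma}\rfloor.$$
Hash the instance into $[M]$. For large $m$, condition (2) holds because $n^\gamma\ge m^4$. We also have $\xi M>1$ and $q=2M+2\le n$.

In the positive case, the hashed instance has a cover $B$ with
$$|B|/M\le O(\log m)/\rho\le\min\{\xi,\epsilon\}.$$
In the negative case, with probability $1-o(1)$ it has no cover of size at most $(1-\xi)M$. As in Theorem 1, Lemmas 1 and 3 turn the learner into an algorithm that distinguishes these cases. Its running time is $\mathrm{poly}(m)$. ∎

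The tag can also be stored once, in binary. This gives the tree-augmented networks of Friedman et al. (1997), whose maximum likelihood structure is again a maximum-weight spanning tree.

**Corollary 1.** *Consider Bayesian networks on $n$ binary variables of the following form. There are $b=\lceil3\log\log n\rceil$ designated independent uniform bits, which are parents of all other variables. The other variables form an unknown rooted tree, and all conditional probabilities lie in $[1/4,3/4]$. Under randomized ETH, for every $\gamma\in(0,1)$, no polynomial-time learner for this class under $(1/\log n)$-corruption achieves a graph of treewidth at most $n^{1-\gamma}$ and error at most $1-\gamma$.*

*Proof.* Follow Theorem 1 with $M=2^b$ and $\kappa=1$. Store $Y\in[M]$ in the designated bits, and build $G$ on the other $n-b$ variables, which now hold only their signs.

Given the small cover $B$, define $P$ by keeping $Y$ uniform, using the Ising model on $F_s$ for $s\notin B$, and using uniform signs for $s\in B$. As in Lemma 1, the forests that remain lie in one tree. The conditional probabilities are $1/2$ or $(1\pm\tanh\beta)/2$, so $P$ belongs to the class. Moreover, $\mathrm{TV}(P,Q)\le|B|/M\le1/\log n$.

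Lemma 2 still holds, with the designated bits among the variables on which we condition. Lemma 3 uses only that each tag $s\notin B$ has mass at least $\kappa/M$ and conditional law $P_s$. Both remain true, so the rest of the proof is unchanged. ∎

## 6 A Matching Algorithm

In the hard instances, the outliers control entire tags. They can do this only for tags of mass $O(\epsilon)$, and giving up on all such tags costs $O(q\epsilon)$. For the other tags we use the following result.

**Fact 3** (Diakonikolas et al., 2021). *There is a constant $\delta_0\in(0,1)$ with the following property. Let $J$ be mild and $\delta<\delta_0$. Given $\delta$ and $\mathrm{poly}(n/\delta)$ samples from $\mathrm{Ising}(J)$, a $\delta$ fraction of which are replaced adversarially, a polynomial-time algorithm returns a symmetric $\hat J$ with $\|\hat J-J\|_F=O(\delta\log(1/\delta))$ with probability at least $0.99$.*

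**Algorithm 1.**

1. Read each sample as $(Y,X)$, taking $Y$ from its first variable. Compute the empirical law $\hat p$ of $Y$. Call $y$ *heavy* if $\hat p_y\ge16\epsilon/\delta_0$.
2. For each heavy $y$, apply Fact 3 to fresh samples with tag $y$, using $\delta_y=8\epsilon/\hat p_y$. Call the result $\hat J^y$.
3. Find a maximum spanning tree $\hat T$ for the edge weights $\sum_{y\text{ heavy}}(\hat p_y\hat J^y_{uv})^2$. Let $\tilde J^y$ be the restriction of $\hat J^y$ to $\hat T$.
4. For heavy $y$, let $\bar J^y$ be the Frobenius projection of $\tilde J^y$ onto the mild matrices supported on $\hat T$. For other tags, let $\bar J^y=0$.
5. Return the tagged Ising tree $\hat P$ with tag law $\hat p$ and interactions $\bar J^y$.

Step 4 is a convex quadratic program. The analysis needs one estimate, proved in the supplement.

**Lemma 7. Parameter Bound:** *If $J$ and $J'$ are mild and each is supported on a forest, then $\mathrm{TV}(\mathrm{Ising}(J),\mathrm{Ising}(J'))\le2\|J-J'\|_F$.*

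**Theorem 3.** *Let $P\in\mathcal T(n,q)$ and let $Q$ be an $\epsilon$-corruption of $P$, with $0<\epsilon\le1/2$. In time $\mathrm{poly}(n,q,1/\epsilon)$, Algorithm 1 returns $\hat P\in\mathcal T(n,q)$ such that, with probability at least $2/3$,*
$$\mathrm{TV}(P,\hat P)=O(q\epsilon\log(1/\epsilon)).$$

*Proof.* The map in Step 1 does not increase total variation distance. With $O(q/\epsilon^2)$ samples, with probability $0.9$ the law $\hat p$ is within total variation $\epsilon$ of the tag law of $Q$. Then $\mathrm{TV}(p,\hat p)\le2\epsilon$.

For heavy $y$, we have $p_y\ge\hat p_y/2$, and hence
$$\mathrm{TV}\big(Q(\cdot\mid y),P(\cdot\mid y)\big)\le2\epsilon/p_y\le\delta_y/2.$$
Samples with tag $y$ can therefore be coupled with clean samples so that, with high probability, at most a $\delta_y$ fraction differ. Heavy tags have $Q$-mass at least $\epsilon$, so polynomially many draws supply enough of them.

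We amplify Fact 3 in the standard way. Repeat it $O(\log q)$ times, and select an estimate that minimizes the median Frobenius distance to the others. With probability $0.9$, every heavy tag then satisfies
$$\hat p_y\|\hat J^y-J^y\|_F\le\zeta,\qquad\text{where }\zeta=O(\epsilon\log(1/\epsilon)).$$

For a family of matrices $A=(A^y)$, write $\|A\|^2=\sum_{y\text{ heavy}}\hat p_y^2\|A^y\|_F^2$. Step 3 makes $\tilde J$ the family nearest to $\hat J$ among those supported on a common tree. The true family $J$ is one of these. Thus
$$\|\tilde J-J\|\le2\|\hat J-J\|\le2\sqrt q\,\zeta.$$

The restriction of $J^y$ to $\hat T$ lies in the convex set used in Step 4, so the projection cannot increase the distance to it. Both $\bar J^y$ and $\tilde J^y$ vanish outside $\hat T$. It follows that $\|\bar J-J\|\le\|\tilde J-J\|$.

The tags that are not heavy have total $\hat p$-mass $O(q\epsilon)$. By Lemma 7 and Cauchy–Schwarz,
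$$\mathrm{TV}(P,\hat P)\le2\epsilon+O(q\epsilon)+2\sum_{y\text{ heavy}}\hat p_y\|\bar J^y-J^y\|_F\le O(q\epsilon)+4q\zeta.\qquad∎$$

## 7 Discussion

### 7.1 The Cost of Rare Symbols

When $\kappa=1$, every symbol that occurs in our hard instances has probability $\alpha=\Theta(1/q)$. Theorem 3 gives small error when $\epsilon\log(1/\epsilon)$ is well below $\alpha$. Theorem 1 rules out error $0.99$ once $\epsilon$ reaches the order of $\alpha\log^2n$. There is no statistical transition at this point, since error $O(\epsilon)$ remains attainable on both sides. A condition of the kind used by Cheng et al. (2018), that parental configurations be more likely than outliers, thus marks a computational threshold for structure learning on this family.

### 7.2 What Remains Open

Our lower bounds for trees require a growing alphabet. They leave open whether error depending only on $\epsilon$ and $q$ can be achieved efficiently. They also require the output to factorize over a graph of treewidth at most $n^{1-\gamma}$. A learner that may use a different forest for each tag faces no covering problem on our instances. Finally, Theorem 3 applies to tagged Ising trees, and we have not proved a comparable upper bound for all tree-structured distributions.

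### 7.3 Takeaways

The efficiency of Chow–Liu depends on the additivity of KL divergence over edges. In total variation, finding even a rough approximation to a slightly contaminated tree model is computationally hard. Under ETH, any efficient guarantee for learning trees from contaminated data must pay a factor nearly linear in the alphabet size over the range of Theorem 1. For tagged Ising trees, that factor is also sufficient.

# Supplementary Material

## A Proof of Lemma 7

*Proof.* Let $C$ and $C'$ be the correlation matrices of the two models. On a forest, $C_{uv}$ is the product of $\t
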